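# Joint Empirical Coordination of Selfish Devices over Gaussian Links with Public Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network in which each device knows its own source sequence in advance, maximizes its own utility, and communicates only through its actions. The sources are independent and are never disclosed. Each device is either silent or observed by all the others through private Gaussian noises. We assume that a public random variable is drawn at each stage, and that every observed device with a source has an infinite compact action set. We characterize the empirical distributions of ε-Nash equilibria as ε tends to zero. They are the distributions that would be achievable if the observed devices followed instructions, and that satisfy, for each observed device, a one-stage truth-telling condition and individual rationality. Incentives therefore consume no communication capacity. For a non-causal encoder and a strictly causal decoder with distinct utilities, this gives a single-letter characterization. It fails in general with finite inputs, with channel feedback, or without public randomization. When the encoder can commit, we also solve the point-to-point problem over every discrete memoryless channel of positive capacity.

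## I. Introduction

When autonomous devices share no dedicated link, their actions serve two purposes. They determine the utilities, and they carry information about future source symbols. Le Treust [1] quantified this trade-off for a non-causal encoder and a strictly causal decoder that share one utility function. That article closes by proposing the extension to distinct utility functions, with decentralized networks as the long-term goal.

The extension meets two obstacles. First, nobody can verify a private source. A selfish encoder may search the whole codebook for the codeword it prefers, so its incentives depend on the geometry of the code. Second, the action prescribed to a device may depend on noisy observations that nobody else sees, and the device may misrepresent these too.

Empirical coordination was developed in [2]. Coordination through actions was introduced by Gossner, Hernández and Neyman [3], who also characterized the equilibrium utilities when past actions and past source symbols are perfectly observed. The cooperative problem was then solved with an unobserved source in [4], and with a noisy channel in [1], [5]. Le Treust and Tomala studied distinct utilities under a capacity constraint, with encoder commitment [6], [7] and in other commitment scenarios [8]. In [7], [8], the decoder is non-causal and the channel input does not enter the utilities. The case of a selfish encoder is related to mismatched rate-distortion theory [9].

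In game theory, unverifiable reports are disciplined by checking their frequencies [10]–[12]. The resulting truth-telling condition appears in Renault, Solan and Vieille [11] and is Rochet's cyclical monotonicity [13]. In these works the whole state can be reported for free. Statistical reviews of noisy actions go back to Radner [14], and folk theorems under imperfect monitoring are given in [15], [16]. There, no player knows future states, so no information constraint arises.

In this paper, we show that the incentive constraints separate from the information constraint, for any number of devices. We assume independent sources, private Gaussian monitoring, public randomization, and infinite action sets for the observed devices that have a source. The result is a reduction: it expresses the equilibrium set through the coordination region and the min-max levels, even when no formula is known for these. For the point-to-point model, we compute every term. The proof builds on the fact that channel noise can bind a sender to data that it does not reveal [17], at an unbounded rate for the Gaussian channel [18].

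Sec. II presents the model and Sec. III the network theorem. Sec. IV treats the point-to-point problem and tests the assumptions on an example. Sec. V concludes. The proofs are in App. A–E.

## II. System model

We write $\Delta(\cdot)$ for a set of probability distributions and $\|\cdot\|$ for the total variation distance. On a compact space with a metric bounded by 1, $\rho$ denotes the Wasserstein distance. It is convex, is at most the total variation distance, and metrizes weak convergence. Logarithms are in base 2.

There are $N\ge2$ devices and $n$ stages. Device $j$ has a compact action set $\mathcal X_j\subset\mathbb R$ and an i.i.d. source $U_j^n$, whose distribution $P_j$ has full support on a finite set $\mathcal U_j$. It is *informed* if $|\mathcal U_j|\ge2$. The sources are mutually independent.

The devices of a set $\mathcal O$ are *observed*, and the others are *silent*. After stage $i$, each device $l$ receives only
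$$Y_{l,i}=(X_{j,i})_{j\in\mathcal O\setminus\{l\}}+Z_{l,i}.$$
The noises $Z_{l,i}$ are centered Gaussian vectors with non-singular covariance $\Sigma_l$, independent across devices and stages. Before stage $i$, all devices see a fresh uniform random variable $\Theta_i\in[0,1]$.

A strategy of device $j$ chooses $X_{j,i}$ as a measurable function of $(U_j^n,Y_j^{i-1},\Theta^i)$ and of private randomness. Its utility is the expected average of $\Phi_j(U_i,X_i)$, where $U_i$ and $X_i$ collect the symbols of all devices at stage $i$. The function $\Phi_j$ is continuous, and we normalize it to $[0,1]$.

We denote by $Q^n$ the empirical distribution of $(U_i,X_i)_{i\le n}$, and call $\mathbb E Q^n$ the *mean distribution*. A target $Q$ always has source marginal $\prod_jP_j$, and $\Phi_j(Q)$ stands for $\mathbb E_Q\Phi_j$.

**Definition II.1.** A target $Q$ is an *equilibrium distribution* if, for every $\varepsilon>0$ and all large $n$, there is a strategy profile such that $\mathbb E\rho(Q^n,Q)\le\varepsilon$ and no device gains more than $\varepsilon$ by deviating alone. It is *achievable* if this holds with the no-gain requirement imposed only on the silent devices. We denote these sets by $\mathcal E$ and $\mathcal A$.

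When all devices are observed, $\mathcal A$ is the cooperative coordination region.

**Remark II.2.** A silent device influences nobody, so its best deviation maximizes each stage separately. Independent repetition of a profile therefore preserves its gain, and makes $Q^n$ concentrate. Hence $Q\in\mathcal A$ as soon as the mean distributions of some profiles tend to $Q$ while the gains of the silent devices tend to zero.

## III. Main results

### A. Characterization of the set of equilibrium distributions

We define
$$\Lambda_j(Q)=\max_\pi\sum_{u,\tilde u}\pi(u,\tilde u)\,\mathbb E_Q\big[\Phi_j(u,U_{-j},X)\,\big|\,U_j=\tilde u\big],\tag{1}$$
where $\pi$ ranges over the distributions on $\mathcal U_j\times\mathcal U_j$ with both marginals equal to $P_j$. This is the best utility of a device that pretends to see $\tilde u$ when it sees $u$, without changing the frequencies. The function $\Lambda_j$ is continuous, and $\Lambda_j(Q)\ge\Phi_j(Q)$.

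The *min-max level* $\underline\phi_j$ is the infimum, over $n$ and over the strategies of the other devices, of the best utility that device $j$ can obtain against them.

**Theorem III.1 (Separation of incentives and information).** In the model of Sec. II, suppose that $\mathcal X_j$ is infinite for every informed $j\in\mathcal O$. A target $Q$ is an equilibrium distribution if and only if:

1. $Q\in\mathcal A$;
2. $\Lambda_j(Q)=\Phi_j(Q)$ for all $j\in\mathcal O$;
3. $\Phi_j(Q)\ge\underline\phi_j$ for all $j\in\mathcal O$.

The limits of $\varepsilon$-equilibrium utilities, as $\varepsilon\to0$, are exactly the vectors $(\Phi_j(Q))_j$ with $Q\in\mathcal E$.

Achievability is proved in App. A and the converse in App. B.

*Proof ideas:*

- Each informed observed device first encodes its future source symbols into very close actions. These reveal almost nothing, but they fix a report that can be tested statistically.
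- The stages are then grouped at random, and a code of fixed length is run on each group. Within a group, any false report becomes memoryless, and condition 2 makes it unprofitable.
- The behavior of each informed observed device is decomposed into extreme points, and the coin that selects among them is part of the report. A device that reproduces an extreme behavior on average must reproduce it for every value of its true source. It thus gains nothing by misrepresenting its observations.
- Each received signal is split into two parts with independent noises, one for playing and one for testing. A random threshold makes all devices reach the same verdict without exchanging messages.

**Remark III.2.** For $N=2$, $\underline\phi_j$ is the value of the one-stage zero-sum game with utility $\Phi_j$. This value exists by the minimax theorem, and each device guarantees it by repeating an optimal strategy independently.

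### B. Particular case

**Corollary III.3 (Private values).** Under the assumptions of Theorem III.1, suppose that all devices are observed and that each $\Phi_j$ depends on the sources only through $u_j$. Then every Pareto-efficient $Q\in\mathcal A$ that satisfies condition 3 is an equilibrium distribution.

*Proof.* Let device $j$ feed the codes that achieve $Q$ with a false source, drawn memorylessly according to the maximizer in (1). By Remark II.2, the resulting limit distribution is achievable. It gives $\Lambda_j(Q)$ to device $j$ and leaves the other utilities unchanged. Efficiency therefore implies condition 2. ∎

## IV. Point-to-point coordination with strictly causal decoding

### A. Single-letter characterization

Device 1 is an observed encoder, with source $U$ and action $X\in\mathcal X$. Device 2 is a decoder without a source, with signal $Y$ and action $V$ in a finite set $\mathcal V$. A silent decoder gives the information structure of [1], with public randomization added. The information constraint of [1] is $\mathcal I(Q)\ge0$, where
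$$\mathcal I(Q)=\sup_W\big(I(W;Y|V)-I(U;V,W)\big)\tag{2}$$
and the supremum is over the auxiliary variables such that $(U,V,W)-X-Y$ is a Markov chain. We also define
$$\Psi(Q)=\max_{f:\mathcal V\to\mathcal V}\mathbb E_Q\,\Phi_2(U,X,f(V)).$$

The next result describes what an encoder can obtain by committing to its strategy. It also covers the finite channels of [1].

**Theorem IV.1 (Encoder commitment).** Let the channel from $X$ to $Y$ be Gaussian with a compact input set, or discrete and memoryless, and let its capacity be positive. If the decoder is silent, then
$$\mathcal A=\{Q:\ \mathcal I(Q)\ge0,\ \Psi(Q)=\Phi_2(Q)\}.$$
If the decoder is observed, then $\mathcal A=\{Q:\mathcal I(Q)\ge0\}$.

The proof is in App. C and D. For finite channels, the second assertion is the result of [1]. The first requires a code under which the past signals predict $(U_i,X_i)$ no better than $V_i$ does. Theorems III.1 and IV.1, with Remark III.2, give the solution for distinct utilities without commitment.

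**Corollary IV.2 (Distinct utilities).** Consider a Gaussian channel with an infinite compact input set, and public randomization. With a silent decoder, $Q$ is an equilibrium distribution if and only if
$$\mathcal I(Q)\ge0,\qquad \Psi(Q)=\Phi_2(Q),$$
$$\Lambda_1(Q)=\Phi_1(Q)\ge\min_{\tau\in\Delta(\mathcal V)}\mathbb E\max_x\sum_v\tau(v)\Phi_1(U,x,v).$$
With an observed decoder, the condition $\Psi(Q)=\Phi_2(Q)$ is replaced by
$$\Phi_2(Q)\ge\min_{P_{X|U}}\max_v\mathbb E\,\Phi_2(U,X,v).$$

### B. A lottery game

Let $U$ be a fair bit, $\mathcal X=[-1,1]$ and $\mathcal V=\{0,1\}$. The decoder is silent, and the Gaussian noise has any positive variance. The utilities, left unnormalized, are
$$\Phi_1=ux-v,\qquad \Phi_2=-\big|u-|x|\big|-v.$$
Only one target $Q^\star$ has utilities $(0,0)$. Under it, $V=0$, and $X$ is zero when $U=0$ and a fair sign when $U=1$. Taking $W$ constant gives $\mathcal I(Q^\star)\ge0$. Moreover $\Lambda_1(Q^\star)=\Psi(Q^\star)=0$ and $\underline\phi_1=-1/2$. Hence $Q^\star\in\mathcal E$.

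**Proposition IV.3.** Make any one of the following changes:

- (a) the encoder also observes the past channel outputs;
- (b) the public randomization is removed;
- (c) $\mathcal X$ is replaced by a finite subset containing $\{-1,0,1\}$.

Then, along any sequence of profiles whose utilities tend to $(0,0)$, the encoder eventually gains more than $1/20$ by deviating.

The proof is in App. E. In all three cases $Q^\star$ still satisfies the conditions of Corollary IV.2. In particular, channel feedback leaves the cooperative region unchanged [1], but can destroy an equilibrium.

## V. Conclusion

With independent sources, private Gaussian monitoring, public randomization and infinite action sets, the selfishness of the observed devices adds only truth-telling and individual rationality to the coordination problem. For the point-to-point network, the equilibrium set is single-letter. We have not characterized the equilibria for finite action sets or correlated sources, and our punishments are not required to be sequentially rational.

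## Appendix A. Achievability proof of Theorem III.1

Let $Q$ satisfy conditions 1–3, and fix $\varepsilon>0$.

### A. The reference code

There is a profile of length $k\ge1/\varepsilon$, the *reference code*, with the following properties.

- **(R1)** Its public randomness is a finite-valued label $S$, revealed at the start. Each $j\in\mathcal O$ uses a finite set $\mathcal X_j^0\subset\mathcal X_j$.
- **(R2)** Let $Q_t$ be the law of $(U_t,X_t)$. The averages over $t$ of $\rho(Q_t,Q)$, $|\Phi_j(Q_t)-\Phi_j(Q)|$ and $|\Lambda_j(Q_t)-\Lambda_j(Q)|$ are at most $\varepsilon$, for all $j$.
- **(R3)** No silent device gains more than $\varepsilon$ by deviating.
- **(R4)** With positive probability, independently of everything else, each $j\in\mathcal O$ plays a uniformly random word of $(\mathcal X_j^0)^k$.

To construct it, take a profile of length $n'$ that achieves $Q$ with a much smaller error. Revealing $\Theta^{n'}$ at the start does not help a silent device, because future public variables are independent of the play so far. The mean distribution and the gains are then averages over $\Theta^{n'}$. By the law of large numbers, finitely many values of $\Theta^{n'}$ approximate them.

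Concatenate many independent copies of this profile, after a public delay that is uniform on $\{0,\dots,n'-1\}$. All but at most $2n'$ of the $Q_t$ now equal the mean distribution of one copy.

Finally, let the observed devices round their actions to fine finite nets, and add (R4) with a small probability. The signals before and after these changes can be coupled to coincide with probability close to 1, whatever a silent device does. By continuity, (R2) and (R3) hold.

### B. Extreme behaviors

A *plan* of $j\in\mathcal O$ is a randomized rule that chooses $k$ successive actions in $\mathcal X_j^0$ from the past signals and actions of $j$. Its *kernel* $K(x_j^k\,\|\,x_{-j}^k)$ is the probability that it plays $x_j^k$ when the other observed devices play the fixed words $x_{-j}^k$ from their finite sets. The noises are independent across devices. Hence, when each observed device follows a plan, the words $x^k$ are played with probability
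$$\prod_{j\in\mathcal O}K_j(x_j^k\,\|\,x_{-j}^k).\tag{3}$$

The set $\mathcal K_j$ of kernels is finite-dimensional, convex and compact. Indeed, plans correspond to families of functions $r_t(x_j^t|y^{t-1})\ge0$ with $r_0=1$ and $\sum_{x_{j,t}}r_t=r_{t-1}$. These families form a convex weak-* compact set in $L^\infty$, and each entry of $K$ is the integral of $r_k$ against a Gaussian density.

Let $j\in\mathcal O$ be informed. For each $(s,u_j^k)$, its kernel in the reference code is a finite convex combination of extreme points of $\mathcal K_j$. A finite-valued private coin $\omega_j$, independent of the label and sources, can select among them. We call $a_j=(\omega_j,u_j^k)$ the *file* of $j$, with law $P(a_j)$. We may thus assume that $j$ follows a plan whose kernel $K_j^{s,a_j}$ is extreme.

By (3), this preserves the joint law of the label, sources and observed actions, and hence (R2) and (R3). An uninformed observed device keeps its plan and has a constant file. In both cases, (R4) gives
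$$\sum_{a_j}P(a_j)K_j^{s,a_j}(x_j^k\,\|\,x_{-j}^k)>0\quad\text{for all }s,\ x^k.\tag{4}$$

The *record* $z$ of a play consists of the label and of the files and actions of the observed devices. Actions in a record range over the full sets $\mathcal X_j$. Let $\mu^\star$ be the law of the record under the reference code.

A *short deviation* of $j\in\mathcal O$ is the following $k$-stage experiment.

- A declared coin $\tilde\omega_j$ and pairs $(U_{j,t},\tilde U_{j,t})$ of true and declared symbols are drawn independently, with arbitrary laws $\pi_0,\pi_1,\dots,\pi_k$. They are independent of the label and of the other devices' sources and coins.
- Device $j$ knows them and uses any strategy. The others follow the reference code.
- The record contains the declared file $(\tilde\omega_j,\tilde U_j^k)$. The utility is computed with the true symbols.

**Lemma 1.** There is $L\ge1$ such that every short deviation of every $j\in\mathcal O$ gives it an average utility of at most
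$$\Lambda_j(Q)+2\varepsilon+L\Big(\rho(\mu,\mu^\star)+\sum_{t=1}^k\|\pi_t^U-P_j\|\Big),\tag{5}$$
where $\mu$ is the law of the record and $\pi_t^U$ is the law of $U_{j,t}$.

*Proof.* Otherwise, since utilities are bounded, some $j$ has a sequence of short deviations with utility above $\Lambda_j(Q)+2\varepsilon$, along which the bracket in (5) tends to zero.

The expected distance of its actions to $\mathcal X_j^0$ then tends to zero. Let it run the same rule internally and play the nearest point of $\mathcal X_j^0$. Coupling the signals stage by stage shows that $\mu$ and the utility change by vanishing amounts.

Given the label $s$, the true word $u$ and the declared file $a$, the device now follows a plan, with some kernel $G^{s,u,a}\in\mathcal K_j$. Along a subsequence, these kernels and the laws $\pi_t$ converge. We keep the same notation for the limits.

The limit record has law $\mu^\star$. The declared file therefore has law $P$, and each $\pi_t$ with $t\ge1$ has both marginals equal to $P_j$. Write the equality of the two record laws using (3), sum over the other files, and cancel the positive factors (4). We obtain
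$$\sum_u\pi(u|a)\,G^{s,u,a}=K_j^{s,a},\qquad \pi(u|a)=\prod_{t=1}^k\pi_t(u_t|\tilde u_t).$$
Hence $G^{s,u,a}=K_j^{s,a}$ whenever $(s,u,a)$ has positive probability. This follows from extremality if $j$ is informed. Otherwise the sum has a single term.

The limit play is thus the reference code run on the declared symbols, with the true symbols obtained from them through the channels $\pi_t(u|\tilde u)$. By (1), the utility at stage $t$ is at most $\Lambda_j(Q_t)$. By (R2), its average is at most $\Lambda_j(Q)+\varepsilon$, a contradiction. ∎

### C. A test for each device

Write $z_{j,0}$ for the file of $j$ and $z_{j,t}$ for its $t$-th action. Let $z^t$ be the record up to step $t$, with $z^{-1}=s$.

Let $p_{j,0}$ be the law of the file. For $t\ge1$, let $p_{j,t}(\cdot|z^{t-1})$ be the law of the next action under the prescribed plan of $j$, given its own past actions, when the others have played the actions listed in $z^{t-1}$. Gaussian densities are positive, so the set of possible past actions of $j$ does not depend on the actions of the others. Thus $p_{j,t}$ is defined and continuous on a closed set of records. By Tietze's theorem, we extend it to a continuous map from all records to $\Delta(\mathcal X_j^0)$.

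For a continuous function $\psi$ of $z^t$, put
$$D_{j,t}\psi(z)=\psi(z^t)-\sum_wp_{j,t}(w|z^{t-1})\,\psi(z^t\text{ with }z_{j,t}\text{ replaced by }w).$$
Let $(\psi_{t,r})_{r\ge1}$ be dense in the unit ball of these functions, and define
$$g_j(\mu)=\sum_{t=0}^k\sum_{r\ge1}2^{-r}\Big|\int D_{j,t}\psi_{t,r}\,d\mu\Big|.$$

The function $g_j$ is continuous. It vanishes exactly when, at every step, $z_{j,t}$ has law $p_{j,t}$ given the past and the simultaneous coordinates of the other devices. By induction on $t$, if all the $g_j$ vanish then $\mu=\mu^\star$. By compactness, there is $\zeta>0$ such that
$$\max_{j\in\mathcal O}g_j(\mu)\le\zeta\quad\Longrightarrow\quad\rho(\mu,\mu^\star)\le\varepsilon/L.\tag{6}$$

### D. The strategies

Fix an integer $B\ge L/\varepsilon$. We will choose small $\kappa,\alpha>0$, then a small $\beta>0$, and finally let $n$ grow. Constants in $O(\cdot)$ depend only on the model and the reference code. Terms $o(1)$ vanish as $n\to\infty$, uniformly over deviations.

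Let $m=\lfloor n/(B(k+1))\rfloor$. Apart from a bounded number of leftover stages, time is divided into $B$ blocks. A block is an array with rows $0,\dots,k$ and columns $c\in\mathbb Z_m$, played row by row.

- *Commitment.* Each informed $j\in\mathcal O$ has an injective map $\xi_j$ from files to a subset of $\mathcal X_j$ of diameter at most $\kappa$. This map exists because $\mathcal X_j$ has an accumulation point. In cell $(0,c)$, the device draws a fresh coin and plays the image under $\xi_j$ of this coin and of its source symbols in cells $(1,c),\dots,(k,c)$. The other devices play fixed actions.

- *Grouping.* After row 0, the public randomization draws independent uniform shifts $d_1,\dots,d_k\in\mathbb Z_m$ and independent labels $S_c$. Put $d_0=0$. *Thread* $c$ consists of the cells $(t,c+d_t)$, $0\le t\le k$.

- *Signal splitting.* As in data fission [19], device $l$ draws an independent copy $Z'$ of its noise $Z$, and forms $Y'=Y+\alpha Z'$ and $Y''=Y-Z'/\alpha$. The noises of $Y'$ and $Y''$ are jointly Gaussian and uncorrelated, hence independent.

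- *Play.* In rows $1,\dots,k$, each device runs the reference code separately on each thread $c$. It uses the label $S_c$, the coin of column $c$, and the signals $Y'$.

For the analysis, choose a continuous map $\lambda_j$ from $\mathcal X_j$ to the distributions on files, with $\lambda_j(\xi_j(a))=\delta_a$. For each $c$, draw independently a *declared column* from $\lambda_j(X_{j,(0,c)})$. The declared file of thread $c$ takes its coin from declared column $c$ and its $t$-th symbol from declared column $c+d_t$. For a device that follows its strategy, this is its true file.

Each thread now has a record $z_c$. Let $\hat\mu$ be the empirical distribution of these $m$ records.

- *Verdict.* At the end of the block, the public randomization draws a threshold $\theta$, uniform on $[\zeta/2,\zeta]$. Random thresholds serve the same purpose in [20]. The *ideal verdict* convicts the smallest $j\in\mathcal O$ with $g_j(\hat\mu)>\theta$, if there is one. Each device applies this rule to its own estimates of the $g_j(\hat\mu)$, constructed in Lemma 2.

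- *Punishment.* For each $j$, fix a finite-length profile of the other devices that holds $j$ to at most $\underline\phi_j+\varepsilon$. A device that convicts $j$ repeats its part of this profile independently throughout all remaining blocks. A device that convicts itself plays a fixed action.

In the *refereed play*, the non-deviating devices use the ideal verdicts in place of their own.

**Lemma 2.** The estimates can be chosen so that, if at most one device deviates, the actual and refereed plays coincide with probability at least $1-4NB\beta/\zeta-o(1)$.

*Proof.* Consider a block that no conviction precedes. With probability $1-o(1)$, the shifts $d_0,\dots,d_k$ are distinct. Condition on such shifts, on the labels and on all actions of the block.

Let $\psi$ be continuous. The conditional mean of $\psi(z_c)$ is a fixed continuous function of $S_c$ and of the observed actions in the cells $(0,c+d_t)$ and $(t,c+d_t)$. For each label, approximate this function uniformly by a polynomial.

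A non-deviating device knows its own actions. It sees the other observed actions in $Y''$, through Gaussian noises that are independent of the play in the block. Convolution with a Gaussian is invertible on polynomials, so the device has an unbiased estimate of each polynomial, with bounded variance.

Each thread involves cells used by only a bounded number of other threads. Apply Chebyshev's inequality to the draws of the declared columns and to the estimates. It follows that $\int\psi\,d\hat\mu$ can be estimated to any fixed accuracy with probability $1-o(1)$. Truncating the series for $g_j$, we obtain estimates of all the $g_j(\hat\mu)$ with accuracy $\beta$.

The verdicts then agree unless $\theta$ is within $\beta$ of some $g_j(\hat\mu)$. This has probability at most $4N\beta/\zeta$ per block. ∎

**Lemma 3.** In a block of the refereed play that no conviction precedes, let $j\in\mathcal O$ follow its strategy. Then, conditionally on the past, $\mathbb E g_j(\hat\mu)\le\eta(\kappa,\alpha)+o(1)$ whatever the others do, where $\eta(\kappa,\alpha)\to0$ as $\kappa,\alpha\to0$.

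*Proof.* It suffices to bound $\mathbb E|\frac1m\sum_cD_{j,t}\psi(z_c)|$ uniformly over $|\psi|\le1$.

Let $t\ge1$, and order the cells of row $t$ by time. The noises and internal randomizations of $j$ are independent across threads, and reach the others only through its actions. Condition on the public variables so far, the declared files, all earlier actions and the simultaneous actions of the others. The action of $j$ in thread $c$ then has law $p_{j,t}^\alpha(\cdot|z_c^{t-1})$, defined like $p_{j,t}$ with covariance $(1+\alpha^2)\Sigma_j$.

The average is therefore an average of bounded martingale differences, plus an error of order $\sup\|p_{j,t}^\alpha-p_{j,t}\|$. The supremum is over the compact set of possible records, on which the conditioning probabilities are bounded away from zero. It thus vanishes with $\alpha$.

Let $t=0$, fix the shifts, and take $c\ne c'$. Suppose that in row 0, device $j$ transmits independent copies in place of the $k+1$ entries of its file in thread $c$. This moves at most $k+1$ actions, each by at most $\kappa$. The joint law of the true files of $j$ and the declared files of the others changes by $O(\kappa)$ in total variation.

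After this change, the true file of $j$ in thread $c$ is independent of all other coordinates of $(z_c^0,z_{c'}^0)$. Hence, in the original play,
$$\mathbb E\big[D_{j,0}\psi(z_c)\,D_{j,0}\psi(z_{c'})\big]=O(\kappa).$$
The second moment of the average is therefore $O(\kappa+1/m)$. ∎

By Lemma 3 and Markov's inequality, we can take $\kappa,\alpha$ so small that the refereed play convicts a non-deviating device with probability at most $\varepsilon+o(1)$. We also require the terms $L\cdot O(\kappa+\alpha)$ below to be at most $\varepsilon$. We then choose $\beta$ with $4NB\beta/\zeta\le\varepsilon$.

### E. Deviation of an observed device

Let $j\in\mathcal O$ deviate in the refereed play. Let $\mathcal F_b$ be generated by its entire source and by everything before block $b$, verdicts included. Condition on $\mathcal F_b$, and suppose that no conviction has occurred. The other devices' sources in block $b$ are independent of $\mathcal F_b$. Let $\mathcal D$ denote the declared columns of $j$ in this block, and let $C$ be a uniformly random thread.

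We modify the experiment in two ways.

1. In row 0, the other devices transmit independent copies in place of the entries that belong to thread $C$.
2. On thread $C$, they use the signals $Y$ in place of $Y'$.

They still play thread $C$ with their true files, and these files enter its record. As in Lemma 3, the joint law of $\mathcal D$ and of the record, source symbols and actions of thread $C$ in rows $1,\dots,k$ changes by $O(\kappa+\alpha)$ in total variation.

In the modified experiment, row 0 has its original law whatever $C$ and the shifts are. So the law of $\mathcal D$ is unchanged, and the columns $C+d_0,\dots,C+d_k$ are independent and uniform given $\mathcal D$. The label and the other devices' sources and coins in thread $C$ are independent of these columns and of row 0. Device $j$ can simulate everything outside thread $C$ with private randomness.

Given $\mathcal D$, thread $C$ is therefore a short deviation. For $t\ge1$, its $\pi_t$ is the empirical distribution of the true and declared symbols of $j$ in row $t$.

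In the original experiment, the conditional law of the record of thread $C$ is $\mathbb E[\hat\mu|\mathcal F_b,\mathcal D]$. Apply Lemma 1, average over $\mathcal D$, and use the convexity of $\rho$. Allowing $\varepsilon$ for row 0 and $\varepsilon$ for the modification, the expected utility of the block given $\mathcal F_b$ is at most
$$\Lambda_j(Q)+4\varepsilon+L\,\mathbb E\big[\rho(\hat\mu,\mu^\star)\,\big|\,\mathcal F_b\big]+L\,e_b.\tag{7}$$
Here $e_b$ is the sum over the rows of the distances between $P_j$ and the empirical distribution of the true symbols. Thus $\mathbb Ee_b=o(1)$.

By (6), every block that ends without a conviction has $L\rho(\hat\mu,\mu^\star)\le\varepsilon$. At most one block ends with a conviction, and it contributes at most $L/B\le\varepsilon$ to the overall average of these terms.

Suppose now that $j$ has been convicted. Given $\mathcal F_b$, its utility in each repetition of the punishment is bounded by a fixed function of its own source symbols in that repetition. This function has mean at most $\underline\phi_j+\varepsilon$, and its average over a block converges in $L^1$ to that mean. The bound $\underline\phi_j+\varepsilon+o(1)$ therefore applies even though the time of conviction may depend on the future source of $j$.

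We add $\varepsilon$ for a false conviction and $\varepsilon$ for Lemma 2. By conditions 2 and 3, every deviation of $j$ in the actual play yields at most $\Phi_j(Q)+8\varepsilon+o(1)$.

### F. Prescribed play and silent devices

Suppose that all observed devices follow their strategies. Except with probability $2\varepsilon+o(1)$, the play coincides with the one in which verdicts are ignored.

In that play, if nobody deviates, the threads are i.i.d. given the shifts in rows $1,\dots,k$. Their law is within $O(\alpha)$ of the reference code. By (R2) and the law of large numbers, $\mathbb E\rho(Q^n,Q)\le5\varepsilon+o(1)$, and each device $j$ receives at least $\Phi_j(Q)-5\varepsilon-o(1)$.

If a silent device $l$ deviates, apply the two modifications of Sec. E, without conditioning on its source. Its play on thread $C$ becomes a deviation from the reference code. By (R2) and (R3), its utility is at most $\Phi_l(Q)+6\varepsilon+o(1)$.

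For all large $n$, the profile is thus a $14\varepsilon$-equilibrium. Since $\varepsilon$ is arbitrary, $Q\in\mathcal E$. ∎

## Appendix B. Converse proof of Theorem III.1

Take $\varepsilon$-equilibria with $\varepsilon\to0$, whose mean distributions $\bar Q$ tend to $Q$. Remark II.2 gives condition 1. The definition of $\underline\phi_j$ gives $\Phi_j(\bar Q)\ge\underline\phi_j-\varepsilon$, and hence condition 3.

Let $\pi$ attain $\Lambda_j(\bar Q)$. Device $j$ can draw $\tilde U_j^n$ memorylessly from $U_j^n$ according to $\pi$, and apply its strategy to $\tilde U_j^n$. Since the sources are independent, the joint law of $\tilde U_j^n$, the other sources and the actions is the original one. Moreover, $U_{j,i}$ depends on these variables only through $\tilde U_{j,i}$. The deviation yields $\Lambda_j(\bar Q)$, so $\Lambda_j(\bar Q)\le\Phi_j(\bar Q)+\varepsilon$. Condition 2 follows by continuity.

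By compactness, every sequence of mean distributions has a convergent subsequence. Together with App. A, this proves the assertion on utilities. ∎

## Appendix C. Achievability proof of Theorem IV.1

**Lemma 4.** The function $\mathcal I$ is concave and continuous, and finite-valued $W$ suffice in (2).

*Proof.* Let $h(\nu)$ be the entropy, or differential entropy, of $Y$ when $X\sim\nu$. By dominated convergence, $h$ is continuous on the compact set $\Delta(\mathcal X)$. The objective in (2) equals
$$\mathbb Eh(P_{X|V})-\mathbb Eh(P_{X|V,W})+H(U|V,W)-H(U).\tag{8}$$
By martingale convergence, finite quantizations of $W$ approach this value.

For concavity, we argue as in [1] and append to $W$ a time-sharing variable $T$, independent of $U$. Then $I(W,T;Y|V)\ge I(W;Y|V,T)$ and $I(U;V,W,T)=I(U;V,W|T)$.

For continuity, couple two nearby targets so that $(U,V)=(U',V')$ and $X$ is close to $X'$, with high probability. Attach to this coupling any $W$ for the first target. In (8), replace $V$ by $(V,V')$, then $(U,X)$ by $(U',X')$, then $(V,V')$ by $V'$. The first and last steps change each term by at most $H(V'|V)$ and $H(V|V')$, respectively. Fano's inequality and the uniform continuity of $h$ show that all three changes are small, uniformly in $W$. ∎

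Let $\mathcal I(Q)\ge0$. Mix $Q$ with a small amount of a target under which $U,X,V$ are independent and $I(X;Y)>0$, and then quantize $X$. By Lemma 4, we may assume that $Q$ has finite support and that a finite $W$ satisfies
$$I:=I(W;Y|V)>I(U;V,W).$$
By Remark II.2 and the continuity of $\Psi$, it suffices to construct codes whose mean distribution is close to $Q$, and against which no decoder obtains much more than $\Psi(Q)$.

We use the soft covering lemma [21, Sec. VII]. Draw $J$ codewords independently from $P_A$, and send a uniformly chosen one through a channel $P_{A'|A}$. For every $\tau$, the expected total variation distance between the output law and $P_{A'}$ is at most
$$\mathbb P\big(\imath(A;A')>\tau\big)+\tfrac12\sqrt{2^\tau/J},\tag{9}$$
where $\imath$ is the information density.

*Random codebook.* Let $0<3\delta<I-I(U;V,W)$ and let $\ell$ be the block length. Take index sets with
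$$|\mathcal M|=\lceil2^{\ell(I(U;V)+\delta)}\rceil,\qquad|\mathcal R|=\lceil2^{\ell(I-I(U;V)-2\delta)}\rceil.$$
Draw words $v^\ell(m)$, $m\in\mathcal M$, i.i.d. from $Q_V$. For $(m,m',r)\in\mathcal M^2\times\mathcal R$, draw $w^\ell(m,m',r)$ from $v^\ell(m)$ through $Q_{W|V}$. The pair $(m',r)$ has rate $I-\delta$. We choose it this large so that it stays hidden until almost the end of a block.

*Auxiliary process.* Let $M_1,\dots,M_{B+1}$ and $R_1,\dots,R_B$ be independent and uniform. In block $b\in\{1,\dots,B\}$, draw $(U^\ell,X^\ell)$ through $Q_{UX|VW}$ from $v^\ell(M_b)$ and $w^\ell(M_b,M_{b+1},R_b)$. In a preliminary block, the source is drawn independently and a channel code carries $M_1$. Its rate is below $I$, hence below capacity.

On average over the codebook and indices, the following hold up to $o(1)$ as $\ell\to\infty$. Laws are compared in total variation.

1. Given $(M_b,M_{b+1})$, the source block has law $Q_{U|V}^{\otimes\ell}(\cdot|v^\ell(M_b))$. This follows from (9), since the rate of $R_b$ exceeds $I(U;W|V)$.
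2. The average of this law over $M_b$ is $P_1^{\otimes\ell}$, again by (9). Also, each $v_t(M_b)$ has law $Q_V$.
3. Given $M_b$, the outputs of block $b$ determine $M_{b+1}$. This is the random coding bound at rate $I-\delta$.
4. Uniformly over $t\le(1-2\delta/I)\ell$, the law of $(Y^{t-1},U_t,X_t)$ within block $b$, given $M_b$, is
$$\prod_{i<t}Q_{Y|V}(\cdot|v_i(M_b))\times Q_{UX|V}(\cdot|v_t(M_b)).$$

For item 4, apply (9) conditionally on $v^\ell(M_b)$, with $\tau=\ell(I-3\delta/2)$. The information density is a sum of $t-1$ i.i.d. integrable terms of mean $I$, and one bounded term. Since $(t-1)I\le\ell(I-2\delta)$, the strong law of large numbers gives the uniform bound.

Fix a codebook for which all these errors, averaged over $t$ where relevant, are $o(1)$.

*The code.* The blocks are independent given $(M_1,\dots,M_{B+1})$. By items 1 and 2, the whole source sequence of the auxiliary process is within $o(1)$ of being i.i.d. As in [22], the encoder draws the indices and inputs from their conditional law given the source under this process. The actual law is then within $o(1)$ of the auxiliary one.

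The decoder recovers the indices successively and plays $v^\ell(M_b)$ in block $b$. By items 2–4, the mean distribution is within $2\delta/I+1/B+o(1)$ of $Q$.

In the auxiliary process, earlier blocks are independent of block $b$ given $M_b$. Even a decoder that is told $M_b$ therefore obtains, by items 2 and 4, at most $\Psi(Q)+2\delta/I+1/B+o(1)$. Taking $\delta$ small and $B$ large concludes the proof. ∎

## Appendix D. Converse proof of Theorem IV.1

Consider any histories $H_i$ such that $H_1$ is independent of $U^n$ and $H_{i+1}=(H_i,S_i,\Theta_{i+1})$, for some variables $S_i$. Put $c_i=I(U_i^n;H_i)$, so that $c_1=c_{n+1}=0$. The chain rule and the i.i.d. property give
$$c_{i+1}-c_i=I(U_{i+1}^n;S_i|H_i)-I(U_i;H_i,U_{i+1}^n).$$
Summing, we obtain the form of the Csiszár sum identity used in [1]:
$$\sum_iI(U_i;H_i,U_{i+1}^n)=\sum_iI(U_{i+1}^n;S_i|H_i).\tag{10}$$

Take $S_i=Y_i$, and let $H_1$ consist of $\Theta_1$ and the private randomness of the decoder. Then $V_i$ is a function of $H_i$. The variable $W_i=(H_i,U_{i+1}^n)$ satisfies the Markov chain in (2), whether or not the decoder is observed. By (10) and Lemma 4, the mean distribution $\bar Q$ satisfies
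$$0\le\frac1n\sum_i\big(I(W_i;Y_i|V_i)-I(U_i;V_i,W_i)\big)\le\mathcal I(\bar Q).$$

A silent decoder can also replace each $V_i$ by $f(V_i)$ without affecting the encoder. If it gains at most $\varepsilon$, then $\Psi(\bar Q)\le\Phi_2(\bar Q)+\varepsilon$. Both inequalities pass to the limit. ∎

## Appendix E. Proof of Proposition IV.3

The mean distributions tend to $Q^\star$, by compactness and uniqueness. Let $\hat X_i$ be the nearest point to $X_i$ in $\{-1,0,1\}$. Take $S_i=Y_i$ in case (a), $S_i=\hat X_i$ in case (b), and $S_i=X_i$ in case (c). Let $H_i=(S^{i-1},\Theta^i)$, with $\Theta$ absent in case (b). In each case, the encoder knows $H_i$.

Subtracting $\sum_iI(U_i;U_{i+1}^n|H_i)$ from both sides of (10) gives
$$\frac1n\sum_iI(U_i;H_i)\le\frac1n\sum_iI(U_{i+1}^n;S_i|H_i,U_i)\le\frac1n\sum_iI(X_i;S_i|U_i)\le\frac12+o(1).$$
The last step uses concavity, continuity at $Q^\star$, and $H_{Q^\star}(X|U)=1/2$. By Fano's inequality, the average error probability in guessing $U_i$ from $H_i$ is at least $0.11-o(1)$. The same holds for $|\hat X_i|$, which differs from $U_i$ with average probability $o(1)$.

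*The deviation.* In cases (a) and (c), the encoder draws $X_i$ from its original conditional law given $H_i$. It uses a uniform quantile in the upper half when $U_i=1$, and in the lower half when $U_i=0$. In case (b), it generates $\hat X^n$ in this way before the play, and then draws $X^n$ from its original conditional law given $\hat X^n$.

Under the deviation, $U_i$ is independent of $H_i$. By induction, the law of $(\Theta^n,Y^n)$ and the law of each $(H_i,X_i)$ are unchanged. So is the law of $V^n$.

Let $p_\pm=\mathbb P(\hat X_i=\pm1|H_i)$ and $\langle p\rangle=\min(p,1-p)$. Under the deviation,
$$\mathbb E[U_i\hat X_i|H_i]=\min(p_+,\tfrac12)-\max(p_--\tfrac12,0)=\tfrac12(p_+-p_-)+\tfrac12\big(\langle p_+\rangle+\langle p_-\rangle\big).$$
The first term has average $o(1)$. Moreover $\langle p_+\rangle+\langle p_-\rangle\ge\langle p_++p_-\rangle$, which is the error probability in guessing $|\hat X_i|$ from $H_i$. Finally, $V_i$ and $|X_i-\hat X_i|$ have average $o(1)$. The deviation yields at least $0.055-o(1)$, while the original utility tends to zero. ∎
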